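\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Consistency for Regularized Low-Rank\\ Matrix Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Yu, Fan and Zhang (2022) bounded the error of a penalized, rank-constrained estimator in ordinary, robust and logistic matrix regression by analyzing the loss on the manifold of fixed-rank matrices. This paper gives an elementary proof of their consistency theorem. Jensen's inequality, applied to one Gaussian integral, controls the noise in all low-rank directions at once, and Taylor's formula on a line segment finishes the argument. No tangent space, curvature estimate, covering number or random matrix bound is needed. We obtain the original error bound, including its numerical constants, from a smaller sample and without a condition on the singular values of the true matrix. We also state two conditions that the original theorem leaves implicit, and show that it fails without them.
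\end{abstract}

\section{Introduction}

Images and multichannel recordings lead to regression problems in which every predictor is an $m\times q$ matrix, often accompanied by $p$ ordinary covariates. If the coefficient matrix has rank $r$, the model has about $d=r(m+q)+p$ parameters, and one expects an estimation error of order $\sqrt{d/n}$ from $n$ observations. \citet[Theorem 1]{huang} establish this rate for an estimator that combines a rank constraint with an arbitrary penalty, under the squared, Huber and logistic losses. Their proof computes the tangent space of the fixed-rank manifold, bounds its curvature, and develops a Taylor inequality on curved manifolds. It then applies a concentration inequality to the tangent and normal parts of the gradient, and localizes the estimator by a further argument in dimension $mq+p$.

Other analyses of low-rank estimators compare the objective at the estimate with its value at the truth, which reduces the problem to a uniform bound on the noise. For example, \citet{negahban} and \citet{fan} use the operator norm of the gradient to study nuclear norm penalties, \citet{candes} construct nets of the set of low-rank matrices, and \citet{she} proves oracle inequalities under a rank constraint together with a penalty. When the loss is strongly convex only near the truth, it is standard to pass to a point between the estimate and the truth \citep{elsener,sun}. The deterministic part of our proof consists of these known steps.

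Uniform bounds can also be obtained by averaging, as in the method of mixtures \citep{delapena} and the PAC-Bayesian method. The closest work to ours is \citet[Proposition 4.1]{catoni}, who control an operator norm by adding Gaussian noise to both factors of a rank-one matrix. We take this device, and the accompanying second moment calculation, from them. Related perturbations are used for covariance estimation by \citet{zhivotovskiy} and \citet{puchkin}, and priors on matrix factors are used for matrix completion by \citet{cottet}. Subtracting a quadratic term from the noise, so that it can be absorbed by the loss, is the idea behind the offset complexities of \citet{liang}.

This paper makes three contributions. First, we turn the device of Catoni and Giulini into an offset inequality for any rank (Lemma~\ref{lem:noise}), which treats the matrix and vector coefficients together and has small constants. Second, we deduce the consistency theorem from it in a few lines. The whole proof takes about a page, and the only probabilistic facts it quotes are the inequalities of Jensen and Markov and Hoeffding's lemma. Third, the result is stronger than the original: the sample size condition involves $d$ in place of $r(mq+p)$, and the design is constrained only in low-rank directions.

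\section{Methodology}\label{sec:method}

This section recalls the models and the estimator of \citet{huang}. Write $\theta=(\bC,\gamma)\in\R^{m\times q}\times\R^p$ for a parameter and $x_i=(\mathbf{X}_i,\mathbf{z}_i)$ for the $i$-th predictor. All inner products and norms are Euclidean, so that $\|\theta\|^2=\|\bC\|_F^2+\|\gamma\|^2$ and $\|\theta-\theta'\|$ is the distance used in that paper. The predictors are fixed; if they are random, we condition on them. The true parameter $\theta^*=(\bC^*,\gamma^*)$ satisfies $\rank(\bC^*)\le r$, where $1\le r\le\min(m,q)$, and the responses follow one of three models.

\begin{itemize}
\item \textbf{The ordinary model.} The response is $y_i=\ip{x_i}{\theta^*}+\epsilon_i$, and the loss is $l(y,z)=(y-z)^2$.
\item \textbf{The robust model.} The response has the same form, and $l(y,z)=\rho_\alpha(y-z)$. Here $\rho_\alpha$ is Huber's function, with $\rho_\alpha(0)=0$ and derivative $\psi_\alpha(z)=\max(-\alpha,\min(z,\alpha))$.
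\item \textbf{The logistic model.} The response is Bernoulli with log-odds $\ip{x_i}{\theta^*}$, and $l(y,z)=\log(1+e^z)-yz$.
\end{itemize}

Given $\lambda\ge0$ and any penalty $P\ge0$, the estimator minimizes $f+\lambda P$ over the parameters of rank $r$, where
\[
f(\theta)=\sum_{i=1}^n l(y_i,\ip{x_i}{\theta})
\]
is convex. In the setting of \citet{huang} the truth is feasible, so every minimizer $\hat\theta=(\hat\bC,\hat\gamma)$ satisfies
\begin{equation}\label{eq:basic}
\rank(\hat\bC)\le r,\qquad f(\hat\theta)\le f(\theta^*)+\lambda P(\theta^*).
\end{equation}
We use nothing else about $\hat\theta$. Its error $\hat\theta-\theta^*$ belongs to the cone
\[
\K=\{(M,\eta)\in\R^{m\times q}\times\R^p:\ \rank(M)\le 2r\}.
\]

\section{Asymptotic Theory}

We state the error bound in Section~\ref{sec:main} and compare it with earlier statements and proofs in Section~\ref{sec:discussion}. Section~\ref{sec:sketch} explains the argument, and the Appendix contains the complete proofs.

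\subsection{Consistency of the estimator}\label{sec:main}

The assumptions are numbered as in \citet{huang}.

\medskip\noindent
\textbf{Assumption 1}: For some $C_1>0$, we have $\sum_{i=1}^n\ip{x_i}{v}^2\le nC_1\|v\|^2$ for all $v\in\K$.

\medskip\noindent
\textbf{Assumption 2}: Let $\bH(\theta)=\sum_{i=1}^n l''(y_i,\ip{x_i}{\theta})\,x_ix_i^T$, where $x_i$ is read as a vector and primes denote derivatives in the second argument. In the robust model, $l''(y,z)$ is the indicator of $|y-z|<\alpha$. For some $C_2>0$ and $c_0\in(0,\infty]$, we have
\[
\ip{v}{\bH(\theta)v}\ge nC_2\|v\|^2\qquad\text{whenever } v\in\K \text{ and } \|\theta-\theta^*\|\le c_0.
\]

\noindent
\textbf{Assumption 3}: The responses are independent. In the ordinary model, $\E e^{z\epsilon_i}\le e^{\sigma^2z^2/2}$ for all $z\in\R$, where $\sigma>0$. In the robust model, $\E\psi_\alpha(\epsilon_i)=0$, as holds for all symmetric errors, however heavy their tails.

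\begin{remark}
The original Assumptions 1 and 2 imply ours. They impose the same inequalities for every $v$, and also require $c_0$ to be at most half the $r$-th singular value of $\bC^*$. In the robust model, Assumption 2 depends on the responses. We do not condition on it: the conclusions below hold wherever it does, outside an event of the stated probability.
\end{remark}

The bound involves two noise levels. The first is that of \citet{huang}, and the second is a sub-Gaussian parameter for the derivative of the loss at the truth.
\begin{center}
\begin{tabular}{cccc}
\toprule
 & ordinary & robust & logistic\\
\midrule
$\sigma_0$ & $\sigma$ & $1$ & $1$\\
$\tau$ & $2\sigma$ & $\alpha$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Consistency of the estimator]\label{thm:main}
Let $d=r(m+q)+p$. Under Assumptions 1--3, the following bounds hold simultaneously for all $\hat\theta$ satisfying \eqref{eq:basic}.

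(a) For every $n$ and every $s>0$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:a}
\min\big(\|\hat\theta-\theta^*\|,\,c_0\big)^2\le\frac{32\,C_1\tau^2(d+s)}{C_2^2\,n}+\frac{4\lambda P(\theta^*)}{C_2\,n}.
\end{equation}

(b) Take the upper bound in Assumption 1 large enough that $C_1\ge\tau^2/(4\sigma_0^2)$, and put $\beta=C_1\sigma_0/C_2$. Suppose that
\begin{equation}\label{eq:n}
nc_0^2>256\beta^2d+8\lambda P(\theta^*)/C_2.
\end{equation}
Then for every $t\ge2$, with probability at least $1-\exp\big(-c_0^2n/(256\beta^2)\big)-\exp(-t^2d/32)$,
\begin{equation}\label{eq:b}
\|\hat\theta-\theta^*\|\le\frac{6\,C_1t\sigma_0\sqrt{d}}{C_2\sqrt n}+\sqrt{\frac{4\lambda P(\theta^*)}{C_2\,n}}.
\end{equation}
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:main}}\label{sec:discussion}

\textbf{Comparison with the original statement.} Theorem 1 of \citet{huang} asserts \eqref{eq:b} with $6$ in place of $4$ under the square root. Its failure probability is $Ce^{-Cn}+Ce^{-Ctd}$, and its sample size condition is
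\begin{equation}\label{eq:n-original}
nc_0^2\ge C\Big(6\beta\sqrt{r(mq+p)}+3\sqrt{\lambda P(\theta^*)/C_2}\Big)^2,
\end{equation}
where each $C$ is an unspecified positive constant. Since $d\le2(mq+p)$, condition \eqref{eq:n-original} with $C=16$ gives $nc_0^2\ge288\beta^2d+144\lambda P(\theta^*)/C_2$, which implies \eqref{eq:n}. Also $t^2d/32\ge td/16$. Thus part (b) yields the original theorem for all three losses, under the two conditions discussed next.

\medskip\noindent
\textbf{Two implicit conditions.} The first is the normalization in part (b), which reads $C_1\ge1$, $C_1\ge\alpha^2/4$ and $C_1\ge1/16$ in the three models. It excludes no design, because $C_1$ can always be increased, and part (a) does not need it. The second is the meaning of centered noise in the robust model. The original Assumption 3 asks for $\E\epsilon_i=0$, whereas the original proof treats the truncated errors as centered, which means $\E\psi_\alpha(\epsilon_i)=0$. Examples 1 and 2 in the Appendix show that the original statement is false if either condition is dropped.

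\medskip\noindent
\textbf{The role of $c_0$.} In the ordinary model $\bH$ is constant, so we may take $c_0=\infty$. Then \eqref{eq:n} and the first exponential term disappear. In general, the coefficient of $n$ in that term has to depend on $c_0$, as Example 3 shows.

\medskip\noindent
\textbf{Comparison with existing proofs.} The shortest alternative to the manifold argument that we know also starts from \eqref{eq:basic}, and bounds the noise over $\K$ in one of two ways. One can use $\ip{G}{M}\le\sqrt{2r}\,\|G\|_{\mathrm{op}}\|M\|_F$, a tail bound for the operator norm, and another tail bound for the vector part. This produces $d+rs$ in place of $d+s$ in \eqref{eq:a}, so for large $r$ it misses the probability $e^{-Ctd}$. Or one can recover $d+s$ from the covering lemma of \citet[Lemma 3.1]{candes}. This requires volume estimates, nets for the three factors of the singular value decomposition, a union bound, and an approximation step from the net to the cone. Lemma~\ref{lem:noise} below replaces all of these by the calculation of one mean and one second moment.

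\medskip\noindent
\textbf{Scope.} Theorem~\ref{thm:main} applies to the output of any algorithm that satisfies \eqref{eq:basic}. The convergence analysis of projected gradient descent and the minimax lower bound in \citet{huang} are separate results, which we do not treat.

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}\label{sec:sketch}

Let $g=-\nabla f(\theta^*)$, and suppose first that $u=\hat\theta-\theta^*$ has length at most $c_0$. Taylor's formula and \eqref{eq:basic} give
\begin{equation}\label{eq:taylor}
\frac{nC_2}{2}\|u\|^2\le\ip{g}{u}+\lambda P(\theta^*).
\end{equation}
If $u$ is longer, we shorten it to length $c_0$. It stays in the cone $\K$, and \eqref{eq:taylor} holds for the shortened vector because $f$ is convex. The point $\theta^*+u$ need not have rank $r$, which is why the geometry of the constraint set plays no part. What remains is to bound $\ip{g}{u}$ by half of the left side plus a term of order $d$. After rescaling, this is the following lemma.

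\begin{lemma}\label{lem:noise}
Let $\xi$ be a random element of $\R^{m\times q}\times\R^p$ such that $\E e^{\ip{\xi}{v}}\le e^{\|v\|^2/2}$ for every $v\in\K$. Then for every $s>0$, with probability at least $1-e^{-s}$,
\[
\ip{\xi}{v}\le2\|v\|^2+d+s\qquad\text{for all }v\in\K.
\]
\end{lemma}

To prove it, we average $e^{\ip{\xi}{v}-\|v\|^2/2}$ over $v=(AB^T,\zeta)$, with $A$, $B$ and $\zeta$ Gaussian. The average has expectation at most one, so it is rarely large. On the other hand, translating the Gaussians moves the mean of $(AB^T,\zeta)$ to any chosen $v\in\K$. This shows that the same average is at least $e^{\ip{\xi}{v}-2\|v\|^2-d}$ for every such $v$.

\section{Summary}

The consistency of the rank-constrained estimator follows from convexity along one segment and from one Gaussian average. The rank enters only through a factorization of the error matrix, and the penalty only through its sign and its value at the truth. Consequently, the three models share one proof, and the singular values of $\bC^*$ do not appear in it.

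\begin{thebibliography}{99}

\bibitem[Cand\`es and Plan(2011)]{candes}
E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57:2342--2359, 2011.

\bibitem[Catoni and Giulini(2017)]{catoni}
O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem[Cottet and Alquier(2016)]{cottet}
V.~Cottet and P.~Alquier. 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. arXiv:1604.04191, 2016.

\bibitem[de la Pe\~na et al.(2004)]{delapena}
V.~H. de la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Elsener and van de Geer(2018)]{elsener}
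A.~Elsener and S.~van de Geer. Robust low-rank matrix estimation. \emph{Annals of Statistics}, 46:3481--3509, 2018.

\bibitem[Fan et al.(2019)]{fan}
J.~Fan, W.~Gong, and Z.~Zhu. Generalized high-dimensional trace regression via nuclear norm regularization. \emph{Journal of Econometrics}, 212:177--202, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et al.(2022)]{huang}
H.-H. Huang, F.~Yu, X.~Fan, and T.~Zhang. Robust regularized low-rank matrix models for regression and classification. arXiv:2205.07106, 2022.

\bibitem[Liang et al.(2015)]{liang}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Negahban and Wainwright(2011)]{negahban}
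S.~Negahban and M.~J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics}, 39:1069--1097, 2011.

\bibitem[Puchkin and Rakhuba(2024)]{puchkin}
N.~Puchkin and M.~Rakhuba. Dimension-free structured covariance estimation. arXiv:2402.10032, 2024.

\bibitem[She(2017)]{she}
Y.~She. Selective factor extraction in high dimensions. \emph{Biometrika}, 104:97--110, 2017.

\bibitem[Sun et al.(2020)]{sun}
Q.~Sun, W.-X. Zhou, and J.~Fan. Adaptive Huber regression. \emph{Journal of the American Statistical Association}, 115:254--265, 2020.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy}
N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability}, 29, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:noise}}
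\begin{proof}
Let $W=(A,B,\zeta)\in\R^{m\times2r}\times\R^{q\times2r}\times\R^p$ be independent of $\xi$, with independent centered Gaussian entries $W_j$. Their variances $\omega_j$ are $1/m$ in $A$, and $1/2$ in $B$ and $\zeta$. Define
\[
\Phi(W)=(AB^T,\zeta)\in\K,\qquad h(W)=\ip{\xi}{\Phi(W)}-\tfrac12\|\Phi(W)\|^2,\qquad Z=\E_We^{h(W)}.
\]
Integrating over $\xi$ first gives $\E Z\le1$. By Markov's inequality, $\log Z\le s$ with probability at least $1-e^{-s}$.

Now fix $\xi$. For any shift $a$, a change of variables followed by Jensen's inequality gives
\begin{equation}\label{eq:shift}
\log Z=\log\E_W\exp\Big(h(W+a)-\sum_j\frac{2a_jW_j+a_j^2}{2\omega_j}\Big)\ge\E_Wh(W+a)-\sum_j\frac{a_j^2}{2\omega_j}.
\end{equation}
Given $v=(M,\eta)\in\K$, let $U\in\R^{m\times2r}$ consist of an orthonormal basis of the column space of $M$, padded with zero columns, and let $R=M^TU$. Then $M=UR^T$, $\|U\|_F^2\le2r$ and $\|R\|_F=\|M\|_F$. For $a=(U,R,\eta)$ we have
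\[
\sum_j\frac{a_j^2}{2\omega_j}=\frac m2\|U\|_F^2+\|R\|_F^2+\|\eta\|^2\le mr+\|v\|^2 .
\]
Moreover, $\Phi(W+a)=v+(AR^T+UB^T+AB^T,\ \zeta)$ has mean $v$. Each cross term in its squared norm is linear in one of $A$, $B$, $\zeta$, and so has mean zero. Hence
\[
\E_W\|\Phi(W+a)\|^2=\|v\|^2+\|R\|_F^2+\frac q2\|U\|_F^2+qr+\frac p2\le2\|v\|^2+2qr+\frac p2 .
\]
Substituting in \eqref{eq:shift} yields $\log Z\ge\ip{\xi}{v}-2\|v\|^2-d$. Since $Z$ does not depend on $v$, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) We have $g=-\nabla f(\theta^*)=\sum_iw_ix_i$, where $w_i$ equals $2\epsilon_i$, $\psi_\alpha(\epsilon_i)$ or $y_i-\E y_i$ in the three models. In each case $\E e^{zw_i}\le e^{\tau^2z^2/2}$ for all $z\in\R$. In the first case this is Assumption 3. In the other two it is the lemma of \citet{hoeffding}, which gives this inequality for any centered variable with values in an interval of length $2\tau$. Put $\nu=\tau\sqrt{nC_1}$ and $\kappa=nC_2$. By independence and Assumption 1, $\xi=g/\nu$ satisfies the hypothesis of Lemma~\ref{lem:noise}. Taking $v=\kappa u/(8\nu)$ there, we find that with probability at least $1-e^{-s}$,
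\begin{equation}\label{eq:noise}
\ip{g}{u}\le\frac\kappa4\|u\|^2+\frac{8\nu^2(d+s)}{\kappa}\qquad\text{for all }u\in\K.
\end{equation}

Let $b=\min(\|\hat\theta-\theta^*\|,c_0)$, and let $\theta^*+u$ be the point of the segment $[\theta^*,\hat\theta]$ with $\|u\|=b$. Then $u\in\K$. On $[0,1]$, the function $z\mapsto f(\theta^*+zu)$ has a Lipschitz derivative. Except at finitely many points, its second derivative is $\ip{u}{\bH(\theta^*+zu)u}$, which is at least $\kappa b^2$ by Assumption 2. Therefore
\[
\lambda P(\theta^*)\ \ge\ f(\theta^*+u)-f(\theta^*)\ \ge\ \frac\kappa2b^2-\ip{g}{u}\ \ge\ \frac\kappa4b^2-\frac{8\nu^2(d+s)}{\kappa}.
\]
The first inequality uses convexity and \eqref{eq:basic}, the second is Taylor's formula, and the third is \eqref{eq:noise}. Rearranging gives \eqref{eq:a}.

(b) Apply (a) with $s=\min\{c_0^2n/(256\beta^2),\ t^2d/32\}$, so that $e^{-s}$ is at most the stated failure probability. Since $\tau^2\le4C_1\sigma_0^2$, we get
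\[
nb^2\le128\beta^2(d+s)+4\lambda P(\theta^*)/C_2 .
\]
By \eqref{eq:n} and the first bound on $s$, the right side is less than $nc_0^2$. Thus $b<c_0$, which means that $b=\|\hat\theta-\theta^*\|$. By the second bound on $s$ and $t\ge2$, we have $128(d+s)\le(128+4t^2)d\le36t^2d$. Taking square roots gives \eqref{eq:b}.
\end{proof}

\noindent\textbf{Examples for Section~\ref{sec:discussion}}

\smallskip\noindent
These examples are not used in the proofs. In each of them $m=q=r=1$ and $\lambda=0$, and the assumptions are understood in the original form of \citet{huang}.

\medskip\noindent
\emph{Example 1: the constant $C_1$ in \eqref{eq:b} cannot be arbitrarily small.} In the ordinary model, take standard Gaussian errors, $\bC^*=2$, $c_0=1$ and $\sum_ix_ix_i^T=(n/100)I$. The assumptions hold with $C_1=1/100$ and $C_2=1/50$. The estimator is almost surely the least squares solution, so $n\|\hat\theta-\theta^*\|^2$ is distributed as $100\chi^2_{p+1}$. At $t=2$, inequality \eqref{eq:b} would bound this quantity by $36(p+2)$. That fails with probability tending to one as $p\to\infty$, however large $n$ is.

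\medskip\noindent
\emph{Example 2: mean-zero errors do not suffice in the robust model.} Let $p=1$, $\alpha=1$ and $\theta^*=(1,0)$. Let half of the $x_i$ equal $(1,0)$ and the others $(0,1)$. Let $\epsilon_i$ be $-1/2$ with probability $9/10$ and $9/2$ otherwise, so that $\E\epsilon_i=0$. By the law of large numbers, Assumptions 1 and 2 almost surely hold for all large $n$ with $C_1=1$, $C_2=2/5$ and $c_0=1/4$. Let $\pi_n$ be the proportion of errors equal to $9/2$ among the observations with $x_i=(0,1)$. When $\pi_n<1/2$, the first-order condition for $\gamma$ gives $\hat\gamma=-1/2+\pi_n/(1-\pi_n)$. This tends to $-7/18$, so the estimator is inconsistent.

\medskip\noindent
\emph{Example 3: the constants in $Ce^{-Cn}$ cannot be independent of $c_0$.} In the logistic model, let $p=1$, $\theta^*=(2,0)$ and $n\ge2k$. Put $x_i=(0,\sqrt{n/k})$ for $i\le k$ and $x_i=(1,0)$ otherwise. On the ball of radius $c_0=\sqrt{k/n}$ around $\theta^*$ we have $|\ip{x_i}{\theta}|\le3$, so the assumptions hold with $C_1=1$ and $C_2=1/50$. Since $nc_0^2=k$, condition \eqref{eq:n-original} holds for a large fixed $k$. With probability $2^{-k}$, the first $k$ responses all equal one. The loss is then strictly decreasing in $\gamma$, and every minimizing sequence diverges. Hence the failure probability stays at least $2^{-k}$ as $n,t\to\infty$.

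\end{document}
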